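# The Participant Maximization Problem in Subset Sum Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the participant maximization problem (PMP), as many of $n$ students as possible are to be placed in $m$ seminars, where seminar $j$ is either closed or attended by between $q_j$ and $B_j$ students. Krumke and Thielen proved the problem hard by a reduction from subset sum and approximated it by a reduction to knapsack. The known algorithms for subset sum are now much faster than those for knapsack, so we ask which of the two running times applies to PMP. With $Q=\max_j q_j\le n$, we give a randomized exact algorithm with running time $\tilde O(m+\min\{\sqrt{nQ},Q^{3/2}\})$. We also give a randomized $\tilde O(m+1/\epsilon)$ time dual approximation algorithm that attains a $1-\epsilon$ fraction of the optimum and may use up to $(1+\epsilon)n$ students. These bounds match the best ones we know for subset sum, which is the special case $q_j=B_j$. If every seminar has a spare seat, i.e., $1\le q_j<B_j$, we obtain a randomized exact algorithm with the smaller running time $\tilde O(m+Q^{4/3})$.

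*Keywords:* minimum quantities, interval subset sum, pseudo-polynomial algorithms, approximation algorithms

## 1. Introduction

Minimum quantities describe resources that are either unused or used above a prescribed level. Krumke and Thielen [1] added such constraints to the generalized assignment problem. The simplest problem in their model has unit sizes and unit profits:

**Definition 1 (Participant Maximization Problem (PMP)).**

INSTANCE: A number $n$ of students and $m$ seminars with integer minimum quantities $q_j$ and integer capacities $B_j\ge q_j$.

TASK: Find a *filling*, i.e., numbers $x_j\in\{0\}\cup\{q_j,\dots,B_j\}$, whose total $\sum_j x_j$ is as large as possible without exceeding $n$.

It is shown in [1] that PMP contains subset sum and reduces to 0-1-knapsack. Both problems are weakly NP-hard and have fully polynomial time approximation schemes, so this settles the classical complexity of PMP. It does not settle its running time. Subset sum can be solved in time near-linear in the number of items plus the target, while we know of no such algorithm for knapsack. A seminar, like a knapsack item, is described by two unrelated numbers. We ask whether PMP can nevertheless be solved as quickly as subset sum.

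We write $[m]=\{1,\dots,m\}$, $d_j=B_j-q_j$, and $Q=\max_j q_j$. For a vector $a$, we let $a(S)=\sum_{j\in S}a_j$. Seminars with $q_j>n$ or $B_j=0$ can be deleted, and $q_j=0$ can then be replaced by $q_j=1$. Hence, we always assume $1\le q_j\le n$. The optimum is
$$\mathsf{OPT}=\max\{\min\{n,B(S)\}: S\subseteq[m],\ q(S)\le n\},$$
and it suffices to find a set $S$ attaining it. If $q([m])\le n$, opening all seminars is optimal, so we also assume $q([m])>n$. Opening seminars by nonincreasing $q_j$ as long as they fit then shows that $\mathsf{OPT}>n/2$ (cf. [1]).

Running times count arithmetic operations, and $\tilde O$ hides factors polynomial in $\log m$, $\log n$, and $\log(1/\epsilon)$. All our algorithms are randomized and succeed *with high probability*, by which we mean probability at least $1-(2mn)^{-c}$ for any prescribed constant $c$.

### 1.1. Previous Work

PMP has also been studied under the name *interval subset sum*. Kothari et al. [2] introduced it for clearing auctions. Diao et al. [3] gave an approximation scheme with running time $O(m\max\{1/\epsilon,\log m\})$ and identified polynomially solvable cases with wide intervals.

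Further bounds follow by using the $q_j$ as knapsack weights and the $B_j$ as profits. This yields an approximation scheme with running time $\tilde O(m+1/\epsilon^2)$ [4, 5] and exact algorithms with running times $\tilde O(m+Q^2)$ [6, 7] and $\tilde O(m+n\sqrt Q)$ [8]. The last bound uses that $B_j<2Q$ in all nontrivial instances (see Section 3).

For subset sum with $m$ items, target $n$, and largest item $Q$, Bringmann [9] obtained the running time $\tilde O(m+n)$ (see also [10]). Chen et al. obtained $\tilde O(m+Q^{3/2})$ [11] and $\tilde O(m+\sqrt{nQ})$ [12], as well as a dual (or *weak*) approximation scheme with running time $\tilde O(m+1/\epsilon)$ [13]. These three results rely on long arithmetic progressions in sets of sums, a tool whose algorithmic use goes back to dense subset sum [14, 15]. Constructive and simplified arguments of this kind are given in [16, 17].

### 1.2. Our Contribution

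We extend all four subset sum bounds to PMP (see Table 1).

| | **PMP, from [3–8]** | **subset sum** | **PMP, this paper** |
|---|---|---|---|
| exact, in terms of $n$ and $Q$ | $m+n\sqrt Q$ | $m+\sqrt{nQ}$ | $m+\sqrt{nQ}\le m+n$ |
| exact, in terms of $Q$ | $m+Q^2$ | $m+Q^{3/2}$ | $m+Q^{3/2}$ |
| exact, $q_j<B_j$ for all $j$ | $m+Q^2$ | – | $m+Q^{4/3}$ |
| dual approximation | $\min\{m/\epsilon,\ m+1/\epsilon^2\}$ | $m+1/\epsilon$ | $m+1/\epsilon$ |

Table 1: Running times up to polylogarithmic factors. The new algorithms are randomized.

In Section 2, we show that the totals attainable by seminars with similar ratios $B_j/q_j$ are determined by two ordinary sets of subset sums. This gives all attainable totals up to $n$ in time $\tilde O(m+n)$, and it gives the dual approximation algorithm. It also transfers every approximation scheme for subset sum to PMP with an additive overhead of $\tilde O(m+1/\epsilon)$.

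Section 3 contains the main exact algorithm. We follow the plan of Chen et al. [12]: compute partial sums along a random partition, and exploit additive structure if there are too many of them. We also use Bringmann's color coding [9]. To handle intervals, we work with changes relative to a greedy filling and construct an arithmetic progression that survives the modification of any small set of seminars. The construction uses only the pigeonhole principle and produces an optimal filling.

In Section 4, we consider instances with $B_j\ge(1+\eta)q_j$ for all $j$ and some $0<\eta\le1$. We solve them exactly in time $\tilde O(m+(Q/\eta)^{2/3})$. In particular, one spare seat per seminar lowers the exponent of $Q$ from $3/2$ to $4/3$.

## 2. Attainable Totals and Dual Approximation

In this section, we express PMP through subset sums. For $J\subseteq[m]$, let
$$X(J)=\bigcup_{S\subseteq J}[q(S),B(S)]\subseteq\mathbb R .$$
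The integers in $X(J)$ are the totals of the fillings of $J$. For disjoint sets $J$ and $J'$, we have $X(J\cup J')=X(J)+X(J')$, and the same holds for the integer points of these sets. Let $\Sigma_q(J)=\{q(S):S\subseteq J\}$ and $\Sigma_B(J)=\{B(S):S\subseteq J\}$.

**Lemma 1.** *If $\gamma\ge1$ and $\gamma q_j\le B_j\le\gamma^2q_j$ for all $j\in J$, then*
$$X(J)=\bigcup_{a\in\Sigma_q(J)}[a,\gamma a]\ \cup\bigcup_{b\in\Sigma_B(J)}[b/\gamma,b].$$

**Proof.** Every $S\subseteq J$ satisfies $q(S)\le B(S)/\gamma\le\gamma q(S)\le B(S)$. Hence, $[q(S),B(S)]$ is the union of $[q(S),\gamma q(S)]$ and $[B(S)/\gamma,B(S)]$. □

Thus, we need not know which sum of minimum quantities belongs to which sum of capacities.

We partition the seminars into $C=O(\log 2n)$ classes. The seminars with $d_j=0$ form one class, with $\gamma=1$. For each integer $i<0$, the seminars with $2^i\le d_j/q_j<2^{i+1}$ form a class, with $\gamma=1+2^i$. We call these classes *narrow*. Each satisfies the assumption of Lemma 1 with $\gamma\le3/2$.

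The remaining *wide* class consists of the seminars with $B_j\ge2q_j$. For a set $J$ of wide seminars, a component of $X(J)\cap[0,n]$ that starts at $a\ge1$ extends at least to $\min\{2a,n\}$. Hence, there are only $O(\log 2n)$ components. Adding the seminars one at a time computes them in time $\tilde O(m)$, and backtracking finds a set $S$ for any given point.

**Theorem 2.** *The set of all totals of fillings that lie in $\{0,\dots,n\}$ can be computed with high probability in time $\tilde O(m+n)$.*

**Proof.** All subset sums up to $t$ of at most $m$ positive integers can be computed with high probability in time $\tilde O(m+t)$ [9, 10]. For each narrow class $J$, we compute $\Sigma_q(J)$ and $\Sigma_B(J)$ up to $2n$. By Lemma 1, a sweep over the resulting intervals gives the integers in $X(J)\cap[0,n]$. We treat the wide class as above and combine the classes by $C-1$ convolutions of length $O(n)$. □

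For the dual approximation, we use the result of Chen et al. in the form established in [13, Appendix A].

**Theorem 3 ([13]).** *Given at most $m$ positive integers, a target $t$, and $\delta\in(0,1)$, one can compute in time $\tilde O(m+1/\delta)$ a set $Y$ of $\tilde O(1/\delta)$ nonnegative numbers such that the following holds except with probability $\delta^{\Omega(1)}$. Every subset sum in $[0,t]$ is within $\delta t$ of an element of $Y$. For a given $y\in Y$, a subset whose sum is within $\delta t$ of $y$ can be found in the same time.*

**Theorem 4.** *For $\epsilon\in(0,1)$, a set $S$ with $q(S)\le(1+\epsilon)n$ and $B(S)\ge(1-\epsilon)\mathsf{OPT}$ can be computed with high probability in time $\tilde O(m+1/\epsilon)$. It yields a filling whose total lies between $(1-\epsilon)\mathsf{OPT}$ and $(1+\epsilon)n$.*

**Proof.** Choose $\delta\le\epsilon/(28C)$ with $1/\delta=\tilde O(1/\epsilon)$ so small that $2C$ applications of Theorem 3 all succeed with probability at least $1/2$.

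For each narrow class $J$, apply Theorem 3 with $t=2n$ to the minimum quantities and to the capacities. Substituting the two resulting sets into the formula of Lemma 1 gives a union $X'(J)$ of $\tilde O(1/\delta)$ intervals. As $\gamma\le3/2$, every point of $X(J)\cap[0,n]$ is within $3\delta n$ of $X'(J)$. Conversely, for every point of $X'(J)$, we can find $S_J\subseteq J$ such that the point is within $3\delta n$ of $[q(S_J),B(S_J)]$. For the wide class, let $X'(J)=X(J)\cap[0,n]$.

For each class, list the multiples of $\delta n$ in $[0,2n]$ that are within $4\delta n$ of $X'(J)$. Compute the sumset $Z$ of these $C$ lists by fast convolution, and let $e=7C\delta n\le\epsilon n/4$. Rounding the class totals of an optimal filling shows that $Z$ has a point within $e$ of $\mathsf{OPT}$. Hence, the largest $z\in Z$ with $z\le n+e$ satisfies $z\ge\mathsf{OPT}-e$.

Split $z$ into one summand per class and let $S$ be the union of the corresponding sets $S_J$. Then $z$ is within $e$ of $[q(S),B(S)]$, so $q(S)\le n+2e$ and $B(S)\ge\mathsf{OPT}-2e\ge(1-\epsilon)\mathsf{OPT}$. We repeat the algorithm $O(\log 2mn)$ times and keep a set of largest capacity among those with $q(S)\le(1+\epsilon)n$. Finally, we fill $S$ to the total $\max\{q(S),\min\{n,B(S)\}\}$. □

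**Corollary 5.** *If a feasible subset sum solution of value at least $1-\epsilon$ times the optimum can be found in time $\tau(m,\epsilon)$, then such a solution of PMP can be found with high probability in time $2\tau(m,\epsilon/3)+\tilde O(m+1/\epsilon)$.*

**Proof.** Let $\delta=\epsilon/3$. If $n<1/\delta$, we use the exact algorithm of Section 3. Otherwise, we run the subset sum algorithm with target $n$ and accuracy $\delta$ on the capacities and on the minimum quantities. We also apply Theorem 4 with $n_1=\lfloor(1-\delta)n\rfloor\ge(1-2\delta)n$ students and accuracy $\delta$. All three resulting sets satisfy $q(S)\le n$, and we return the best.

Let $S^*$ be optimal. If $\mathsf{OPT}<n$, then $B(S^*)=\mathsf{OPT}$, so the first set has value at least $(1-\delta)\mathsf{OPT}$. If $\mathsf{OPT}=n$ and $q(S^*)\ge(1-\delta)n$, the second has value at least $(1-\delta)^2n$. In the remaining case, $q(S^*)\le n_1\le B(S^*)$, so the third has value at least $(1-\delta)n_1\ge(1-\epsilon)n$. □

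## 3. PMP with Small Minimum Quantities

In this section, we prove our main result. The proof does not use Section 2.

**Theorem 6.** *An optimal solution of PMP can be computed with high probability in time $\tilde O(m+\min\{\sqrt{nQ},Q^{3/2}\})$.*

We first remove two easy cases. Suppose that $d_j\ge Q$ for some $j$, and extend $\{j\}$ to an inclusionwise maximal set $S$ with $q(S)\le n$. Then $q(S)>n-Q$ and $B(S)>n$, so $S$ is optimal. We may therefore assume $d_j<Q$, and hence $B_j<2Q$, for all $j$.

Sort the seminars by nonincreasing $d_j/q_j$ and let $G$ be the longest prefix with $q(G)\le n$. If $B(G)\ge n$, then $G$ is optimal. Otherwise,
$$n-Q<q(G)\le B(G)<n. \tag{1}$$
We assume (1) from now on. Let $\bar G=[m]\setminus G$ and
$$M=Q+\min\{q(G),q(\bar G),Q^2\}.$$
Then $Q\le M\le2\min\{n,Q^2\}$, so it suffices to achieve the running time $\tilde O(m+\sqrt{MQ})$.

Among the sets maximizing $B(S)$ subject to $q(S)\le n$, let $S^*$ minimize the size of the symmetric difference $S^*\triangle G$. Define
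$$\omega_j=\begin{cases}B_j&\text{if }j\in S^*\triangle G,\\ d_j&\text{if }j\in S^*\cap G,\\0&\text{else.}\end{cases}$$
Thus, $\omega_j$ bounds the change in seminar $j$ between a filling that opens exactly $G$ and one that opens exactly $S^*$. The next lemma uses the standard proximity argument for knapsack (cf. [18]).

**Lemma 7.** *We have $n-Q<q(S^*)\le B(S^*)<n+2Q$ and $\omega([m])\le5M$.*

**Proof.** The set $S^*$ is inclusionwise maximal, so $q(S^*)>n-Q$. Let $G'$ consist of $G$ and the next seminar in the order. Since $q(G')>q(S^*)$ and $G'$ contains the largest ratios $d_j/q_j$, we have $d(S^*)\le d(G')<2Q$. This proves the first claim.

Consider the numbers $q_j$ for $j\in S^*\setminus G$ and $-q_j$ for $j\in G\setminus S^*$. Their sum lies in $(-Q,Q)$. Order them by taking, whenever possible, a negative number if the current sum is positive and a positive number otherwise. All partial sums then lie in $[-Q,Q]$.

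If there are more than $2Q$ numbers, two partial sums coincide. This gives nonempty sets $U\subseteq S^*\setminus G$ and $V\subseteq G\setminus S^*$ with $q(U)=q(V)$. The order of the seminars implies $B(V)\ge B(U)$, so replacing $U$ by $V$ contradicts the choice of $S^*$. Hence, $q(S^*\triangle G)\le2Q^2$.

Since $q(S^*\setminus G)$ and $q(G\setminus S^*)$ differ by less than $Q$, we also have $q(S^*\triangle G)\le2\min\{q(G),q(\bar G)\}+Q$. Together, these bounds give
$$\omega([m])=q(S^*\triangle G)+d(S^*\cup G)\le2M+3Q\le5M.\qquad\square$$

We now distribute the seminars over a tree. Choose powers of two $W\in[3Q,6Q)$ and $N\in[6M,12M)$, and let $\ell=\lceil c_0\log(2mn)\rceil$ for a sufficiently large constant $c_0$. In a complete binary tree of depth $\log_2N$, associate with depth $h$ the values
$$u_h=N/2^h\qquad\text{and}\qquad\sigma_h=\sqrt{u_h\min\{u_h,W\}}.$$
The $\sigma_h$ are nonincreasing in $h$ and satisfy
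$$2^h\sigma_h\le12M,\qquad 2^h\sigma_h^2\le72MQ. \tag{2}$$

Each seminar $j$ is placed independently at a uniformly random node of the depth $h$ with $u_h/2<B_j\le u_h$. Note that $u_h\le W$ at this depth. Let $P_v$ be the set of seminars placed at node $v$, and let $T_v$ be the set of those placed in its subtree. Only nodes with $T_v\ne\emptyset$ are created.

We also draw $\ell$ independent colorings, each of which gives every seminar one of $4\ell^2$ colors independently and uniformly. A *block* of $v$ is a nonempty color class of $P_v$ in one of these colorings.

**Lemma 8.** *Fix $y\in\mathbb R^m$ with $|y_j|\le\omega_j$ for all $j$ and $|y([m])|\le W$. With high probability, every node $v$, of depth $h$ say, has the following properties:*

1. *$|y(T_v)|\le\ell\sigma_h$, and $|y(P)|\le\ell\sigma_h$ for all $P\subseteq P_v$.*
2. *In some coloring, every block of $v$ contains at most one seminar of $S^*\triangle G$.*

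**Proof.** The seminars with $B_j\le u_h$ belong to $T_v$ independently with probability $2^{-h}$, and no others belong to it. Each of them satisfies $|y_j|\le\min\{u_h,W\}\le\sigma_h$. By Lemma 7, the variance of $y(T_v)$ is at most $2^{-h}\cdot5M\min\{u_h,W\}\le\sigma_h^2$.

If $u_h\ge W$, all seminars are eligible, so the mean of $y(T_v)$ has absolute value at most $W\le\sigma_h$. Otherwise, its absolute value is at most $2^{-h}\cdot5M\le u_h=\sigma_h$. Bernstein's inequality gives $|y(T_v)|\le\ell\sigma_h$ except with probability $e^{-\Omega(\ell)}$.

The set $P_v$ can be nonempty only if $\sigma_h=u_h$. In this case, the same calculation gives $\omega(P_v)\le\ell\sigma_h$ except with probability $e^{-\Omega(\ell)}$. This bounds $|y(P)|$ for all $P\subseteq P_v$. It also shows that $P_v$ contains at most $2\ell$ seminars of $S^*\triangle G$, because each has $\omega_j>\sigma_h/2$. Each coloring separates these seminars with probability at least $1/2$. A union bound over the $O(n)$ nodes finishes the proof. □

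Let $x^0$ be the filling with $x^0_j=q_j$ for $j\in G$ and $x^0_j=0$ otherwise. An integer is a *change* of a set $T$ of seminars if it equals $x(T)-x^0(T)$ for some filling $x$. A change of a subset of $T$ is also a change of $T$. For a block $P$, let
$$F(P)=\mathbb Z\cap\bigcup_{\substack{S\subseteq P\\|S\triangle(G\cap P)|\le1}}\big[q(S)-x^0(P),\ B(S)-x^0(P)\big].$$
This set of changes is described by $|P|+1$ intervals and contains $0$. Finally, define
$$I_h=[-2\ell\sigma_h,2\ell\sigma_h],\qquad\kappa=96\ell,\qquad K=128\ell,\qquad\Lambda=2\ell\kappa K\sqrt{MQ}.$$

**Algorithm 1 (Computing Changes along the Tree).** Process the nodes $v$ with $T_v\ne\emptyset$ by decreasing depth $h$. Every set $F(P)$ is listed only inside $I_h$. Every sumset is computed in full and then intersected with $I_h$.

**Step 1:** *For each coloring, add the sets $F(P)$ of the blocks of $v$ one after another, starting from $\{0\}$. Let $C_v$ be the union of the $\ell$ results.*

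**Step 2:** *Compute $A_v=(A_{v'}+A_{v''})+C_v$, where $v'$ and $v''$ are the children of $v$ and a missing child contributes $\{0\}$.*

**Step 3:** *Let $Z_v$ be a largest set listed at $v$, counting sumsets before their intersection with $I_h$. If the sum of $|Z_v|-1$ over the nodes of depth $h$ processed so far exceeds $\Lambda$, stop.*

A sumset $A+A'$ of integer sets can be computed deterministically in time $|A+A'|$ times a polylogarithm of the range of the numbers [19]. Thus, node $v$ takes time $\tilde O(|P_v|+|Z_v|)$. By (2), $|Z_v|\le8\ell\sigma_h+1=\tilde O(\sqrt{MQ})$. There are at most $m$ nodes of each depth, so Step 3 ensures a total running time of $\tilde O(m+\sqrt{MQ})$.

Every number listed at $v$ is a change of $T_v$. We keep all lists, so a corresponding filling can be found by backtracking: to split an element of $A+A'$, scan $A$ and look up the difference in $A'$. Doing this for a constant number of elements at every node of one depth stays within the same time bound.

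It remains to deal with an early stop. We show that, in this case, the only obstacle to placing all $n$ students is a congruence with a small modulus.

**Lemma 9.** *If Algorithm 1 stops in Step 3, an optimal filling can be computed deterministically in additional time $\tilde O(m+\sqrt{MQ})$.*

**Proof.** Let $h$ be the depth at which the algorithm stops, and let $L=8\ell\sigma_h$. The processed nodes of this depth give at most $\min\{m,2^h\}$ disjoint *groups* $T_v$, each with a set $Z_v\subseteq[-L/2,L/2]$ of changes. By (2), we have $2^hL\le\kappa M$ and $2^hL^2\le\kappa^2MQ$.

*Making the groups uniform.* We first find positive integers $g,s,\rho$ and $g$ disjoint groups, each with $s+1$ known changes in $[-\rho s/2,\rho s/2]$, such that
$$\rho\le s,\qquad K^2\rho^2Q\le M,\qquad g\ge K^2\rho^2,\qquad gs\ge K^2\rho Q,\qquad g\rho s\le2\kappa M. \tag{3}$$

Sort the numbers $|Z_v|-1$ in nonincreasing order. Their sum exceeds $\Lambda$, and $\sum_{i\le m}1/i\le\ell$. Hence, for some $g$, the $g$th number $s$ satisfies
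$$gs\ge\Lambda/\ell=2\kappa K\sqrt{MQ}.$$
Keep the first $g$ groups and $s+1$ changes of each. Let $\rho=\lceil L/s\rceil$. Since $s\le L$, we have $\rho s\le2L$, and therefore $g\rho s\le2\kappa M$. Moreover,
$$\rho\le\frac{2\kappa M}{gs}\le\frac1K\sqrt{\frac MQ},\qquad\frac{\rho^2}{g}\le\frac{4gL^2}{(gs)^2}\le\frac1{K^2},\qquad gs\ge2K^2\rho Q.$$
As $M\le2Q^2$, the first of these inequalities also gives $\rho^2\le Q/2$. If $s\ge\rho$, we have established (3).

Otherwise, merge the groups in batches of $b=\lceil\rho/s\rceil$ and discard an incomplete last batch. Within a batch, start with the smallest change of every group and raise one change at a time to its next value. This gives $s'+1$ distinct changes in $[-\rho s'/2,\rho s'/2]$, where $s'=bs\in[\rho,2\rho]$. Since $g/b=gs/s'\ge K^2Q$, the number $g'=\lfloor g/b\rfloor$ of batches satisfies $g'\ge K^2Q/2\ge K^2\rho^2$ and $gs/2\le g's'\le gs$. Thus, (3) holds with $g',s'$ in place of $g,s$.

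Call a group $T$ *light* if $q(T\cap G)\le4q(G)/g$ and $q(T\cap\bar G)\le4q(\bar G)/g$. At least $g/2$ groups are light, and we use only these.

*Constructing a progression.* A *switch* is a group together with two of its changes $a<a'$. Its *size* is $a'-a$. Every group has a switch of size at most $\rho$. Among $3\rho^2$ groups, we can therefore find $3\rho$ switches of the same size $\mu\le\rho$. We call these the *basic* switches.

Next, let $r$ be a positive integer with $r\mu\le s$. We claim that every group has a switch whose size is a multiple of $\mu$ between $r\mu$ and $2\rho r\mu$. Its sorted list of changes contains $\lfloor s/(r\mu)\rfloor$ runs of $r\mu+1$ consecutive elements that overlap only in their endpoints. One run spans at most $\rho s/\lfloor s/(r\mu)\rfloor\le2\rho r\mu$. At least $r+1$ elements of this run are congruent modulo $\mu$, and the smallest and largest of these give the claimed switch.

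Let $p=\lfloor\log_2(s/\mu)\rfloor$. By (3), $0\le p\le\log_2(2\kappa M)\le\ell$. Using a new group for each switch, choose

- for each $i=0,\dots,p-1$, a *level* $i$ consisting of $5\rho$ switches with $r=2^i$, and
- a level $p$ consisting of $\rho+\lceil10\rho Q/s\rceil$ switches with $r=2^p$.

By (3), the number of groups needed is at most
$$3\rho^2+5\rho p+\rho+\frac{10\rho Q}{s}+1\le\frac{(15+5p)g}{K^2}\le\frac{20\ell g}{K^2}\le\frac{g}{8\kappa}, \tag{4}$$
so there are enough light groups. The switches have the following property:

> $(*)$ After any $\rho$ or fewer switches are deleted, every multiple of $\mu$ in $[0,5\rho Q]$ is the total size of a subset of the remaining ones.

To see this, measure sizes in units of $\mu$. At least $2\rho$ basic switches remain, and the switches of level $0$ have size at most $2\rho$. For $i<p$, the remaining switches of level $i$ have total size at least $4\rho\cdot2^i$, which bounds every size on level $i+1$. Thus, in this order, each size is at most one more than the sum of all earlier sizes. By induction, every integer between zero and the total size is a subset sum, and a subset is found greedily in reverse order. In the original units, at least $10\rho Q/s$ switches of level $p$ remain, each of size more than $s/2$. This proves $(*)$.

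*Determining the target.* We compute the set $R\subseteq\mathbb Z_\mu$ of residues of totals of all fillings, without regard to the bound $n$. Start with $R=\{0\}$, add the seminars one at a time, and maintain the divisor $\nu$ of $\mu$ that generates the subgroup $\{a:R+a=R\}$. Seminar $j$ leaves $R$ unchanged exactly if $\nu=1$, or if $q_j=B_j$ and $\nu$ divides $q_j$. This is tested in constant time. Otherwise, $R$ grows, and we update $R$, $\nu$, and backtracking pointers in time $O(\mu^2)$. The total time is $O(m+\mu^3)$, and $\mu^3\le\rho Q\le\sqrt{MQ}$.

Let $n^*$ be the largest integer at most $n$ whose residue belongs to $R$, and let $z$ be a filling whose total is congruent to $n^*$. Then $\mathsf{OPT}\le n^*$ and $n^*>n-\rho$. It suffices to construct a filling with total $n^*$.

*Reaching the target.* Start with $x^0$ and give the group of every switch a filling that realizes its lower change. By (3) and (4), this moves the total by at most $\frac g{8\kappa}\cdot\frac{\rho s}2\le M/8$. By (1), the total is now within $M/8+5\rho Q<M/4$ of every point of the interval
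$$(n^*-2\rho Q-Q,\ n^*-2\rho Q]. \tag{5}$$

The switches occupy at most $g/8$ light groups, so at least half of $q(G)$ and half of $q(\bar G)$ lie outside them. Each of these halves is at least $(M-Q)/2\ge M/4$. We can therefore move the total into (5) using seminars outside the switches: if it is too large, close seminars of $G$, and if it is too small, open seminars of $\bar G$ at their minimum quantities. Each step has size at most $Q$, so the interval cannot be skipped. Call the resulting filling $x$.

The differences $z_j-x_j$ sum to $n^*-x([m])$ modulo $\mu$. Scan them and delete a segment whenever a partial sum repeats modulo $\mu$. In linear time, this leaves fewer than $\mu$ indices whose differences have the same sum modulo $\mu$. Replace $x_j$ by $z_j$ for these indices. The total moves by less than $2\rho Q$, so it now lies in $[n^*-5\rho Q,n^*]$ and is congruent to $n^*$.

Fewer than $\rho$ switches have had a seminar modified. By $(*)$, moving a suitable subset of the other switches from their lower to their upper change gives the total $n^*$. All steps take time $\tilde O(m+\sqrt{MQ})$. □

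**Proof of Theorem 6.** We run Algorithm 1 and apply Lemma 9 if it stops in Step 3. Otherwise, we take the largest element of the root's set that is at most $n-q(G)$ and return a corresponding filling. Such an element exists because every set contains $0$, and the filling is feasible.

To prove optimality, fix an optimal filling $x^*$ that opens exactly $S^*$, and let $y=x^*-x^0$. Then $|y_j|\le\omega_j$ and $0\le y([m])<Q$, so the conclusions of Lemma 8 hold with high probability.

In the coloring given by the second conclusion, every block $P$ of $v$ satisfies $y(P)\in F(P)$. By the first conclusion, these values and their partial sums lie in $I_h$. Hence, $y(P_v)\in C_v$. The values $y(T_{v'})+y(T_{v''})$ and $y(T_v)$ also lie in $I_h$, so induction gives $y(T_v)\in A_v$. In particular, the root's set contains $\mathsf{OPT}-q(G)$. □

## 4. PMP with Spare Seats

In this section, we consider instances in which every capacity exceeds the corresponding minimum quantity. We move part of this slack from the seminars to the target, which becomes an interval. The sets in Algorithm 1 can then be thinned without losing the optimum. The thinning rule comes from approximation schemes for subset sum [20, 21].

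**Theorem 10.** *Let $0<\eta\le1$. If $B_j\ge(1+\eta)q_j$ for all $j$, an optimal solution of PMP can be computed with high probability in time $\tilde O\big(m+Q/(\eta^2n)\big)$.*

**Proof.** We may take $\eta=\min\{1,\min_jd_j/q_j\}$. We remove the easy cases and define $G$, $M$, $S^*$, and the tree as in Section 3. Let $q'_j=(1+\eta)q_j\le B_j$ and $\Delta=\eta n$. Then
$$q(S)\le n\iff q'(S)\le n+\Delta. \tag{6}$$
We now work with real fillings $x_j\in\{0\}\cup[q'_j,B_j]$ and let $x^0_j=q'_j$ for $j\in G$ and $x^0_j=0$ otherwise.

If $\mathsf{OPT}<n$, let $z^*=B(S^*)$. Otherwise, let $z^*=\max\{n,q'(S^*)\}$. In both cases, $\mathsf{OPT}\le z^*\le n+\Delta$, and $z^*$ is the total of a real filling $x^*$ that opens exactly $S^*$. By (1) and Lemma 7, the vector $y=x^*-x^0$ satisfies $|y_j|\le\omega_j$ and $|y([m])|<3Q$. Hence, Lemma 8 applies.

We say that a finite set $A$ *brackets* a number $t$ if there are $a^-,a^+\in A$, possibly equal, with $a^-\le t\le a^+\le a^-+\Delta$. This property is preserved by the following operations.

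*Addition.* If $A$ brackets $t$ by $a^\pm$ and $A'$ brackets $t'$ by $b^\pm$, then $A+A'$ brackets $t+t'$. Indeed, $t+t'$ lies between two consecutive terms of $a^-+b^-\le a^++b^-\le a^++b^+$.

*Truncation.* If $t\in I_h$, we may delete all elements at distance more than $\Delta$ from $I_h$.

*Thinning.* If $a<b<c$ are consecutive elements and $c-a\le\Delta$, deleting $b$ does not change the set of bracketed numbers. After exhaustive thinning, every interval of length $\Delta$ contains at most two elements.

We run Steps 1 and 2 of Algorithm 1 with the following modifications. The set $F(P)$ is defined with $q'$ and real intervals. We intersect it with $I_h$ and keep the endpoints of its components and the multiples of $\Delta$ that it contains. These points bracket all of $F(P)\cap I_h$. Every set is truncated and thinned as above before it is used, and sumsets are computed by listing all pairs.

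A thinned set at depth $h$ has $O(1+\ell\sigma_h/\Delta)$ elements. By (2), the total running time is
$$\sum_h\tilde O\big(m+2^h\sigma_h^2/\Delta^2\big)=\tilde O\big(m+MQ/\Delta^2\big)=\tilde O\big(m+Q/(\eta^2n)\big).$$

Let $Z$ be the root's set shifted by $q'(G)$. Its elements are totals of real fillings that can be recovered by backtracking. The induction from the proof of Theorem 6 shows that, with high probability, $Z$ brackets $z^*$, say by $a^-$ and $a^+$.

Take the largest $z\in Z$ with $z\le n+\Delta$, and let $S$ be the set opened by its filling. Then $q(S)\le n$ by (6), and $B(S)\ge z$. If $a^+\le n+\Delta$, then $z\ge a^+\ge\mathsf{OPT}$. Otherwise, $n<a^-\le z^*\le n+\Delta$, so $z\ge a^->n$. In both cases, $S$ is optimal. □

The bound of Theorem 6 is nondecreasing in $n$, while that of Theorem 10 decreases in $n$. Combining them gives the following result.

**Corollary 11.** *Under the assumption of Theorem 10, PMP can be solved optimally with high probability in time $\tilde O(m+(Q/\eta)^{2/3})$. In particular, time $\tilde O(m+Q^{4/3})$ suffices if $1\le q_j<B_j$ for all $j$.*

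**Proof.** We use the algorithm with the smaller bound and note that
$$\min\Big\{\sqrt{nQ},\frac Q{\eta^2n}\Big\}\le\big(\sqrt{nQ}\big)^{2/3}\Big(\frac Q{\eta^2n}\Big)^{1/3}=\Big(\frac Q\eta\Big)^{2/3}.$$
If $B_j\ge q_j+1$ for all $j$, we can choose $\eta=1/Q$. □

Instances with spare seats still encode subset sum, at the price of a factor $m+1$ in the numbers. Given items $a_1,\dots,a_m$ and a target $t$, let $q_j=(m+1)a_j$, $B_j=q_j+1$, and $n=(m+1)t$. Then $\mathsf{OPT}=n$ holds exactly if some subset sums to $t$. Under the strong exponential time hypothesis for randomized algorithms, subset sum cannot be solved in time $m^{O(1)}t^{1-\delta}$ for any $\delta>0$ [22]. Under this hypothesis, the exponent $4/3$ therefore cannot be reduced below one. The exponents of $n$ in Theorem 2 and of $1/\epsilon$ in Theorem 4 are then optimal, since Theorem 4 with $\epsilon=1/(2n)$ decides whether $\mathsf{OPT}=n$.

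## 5. Future Research

We do not know whether PMP with a spare seat in every seminar can be solved in time $\tilde O(m+Q)$. Without spare seats, such an algorithm would give the same bound for subset sum, a question raised in [13, 15]. The scaling in the reduction above leaves room for the case with spare seats to be easier. It would also be interesting to derandomize Theorem 6 and to extend it to seminars whose admissible sizes form several intervals.
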